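\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{Generic Identifiability of Hidden Nodes in Gaussian Mixed DAGs\\with Random Effects on Every Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mixed directed acyclic graphs (DAGs) describe clustered data by letting the edge weights of a linear causal model vary randomly between clusters. We show that this variation makes the unmeasured part of the graph identifiable. Suppose the noise is Gaussian and every edge has an independent Gaussian random effect. Then the distribution of the measured variables generically determines the number of hidden nodes, every edge and its direction, and all parameters, up to the labels, signs, and scales of the hidden nodes. The only graphical condition is that each hidden node has a measured descendant. In particular, the distribution of a single variable generically determines the whole graph of its ancestors. Here, ``generically'' means that a proper algebraic set of parameters is excluded for each graph. Outside that set, any different model with the same distribution has more edges and lies in its own excluded set. One observation per cluster suffices, and the noise variances may be unknown. The proof reduces Gaussian moments modulo primes to recover an algebraic curve, and then uses branches of this curve that escape to infinity along the directed paths of the graph. We also give a penalized estimator that is consistent at generic parameters in a known box, with no bound on the number of hidden nodes.
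\end{abstract}

\section{Introduction}
\label{sec:introduction}

Directed acyclic graphs (DAGs) are the standard language for causal structure \citep{Spirtes2000}. In most applications, only some nodes of the graph are measured. A protein panel, for example, records a handful of markers from a much larger signaling network. A long-standing goal of structure learning is to infer the rest of the network: how many hidden variables there are, how they act on each other, and how they act on the measured ones.

In linear models with constant coefficients, this goal cannot be reached in general. A hidden node with one child can be absorbed into that child's equation without changing the data, whatever the noise distribution \citep{Hoyer2008}. Existing results therefore restrict the graph or settle for an equivalence class. Clustered data offer a different source of information, because the coefficients themselves vary. \citet{Thompson2026} formalize this variation with mixed DAGs and prove identifiability when all nodes are measured and the noise variances equal one. Their application involves six proteins, which raises the question of what can be learned about those left off the panel.

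We show that, generically, everything upstream of the measurements can be learned. In cluster $i$, let the rows of $\mathbf{X}^{(i)}$ be observations on all nodes, generated by
\begin{equation}
\label{eq:sem}
\mathbf{X}^{(i)}=\mathbf{X}^{(i)}\mathbf{W}^{(i)}+\boldsymbol{\varepsilon}^{(i)},\qquad w_{jk}^{(i)}\sim\mathrm{N}(\beta_{jk},\gamma_{jk})\ \text{ for each edge }j\to k,\qquad i=1,\dots,m,
\end{equation}
with independent weights, variances $\gamma_{jk}>0$, and Gaussian noise. Only the columns in a set $O$ are recorded, and the number of other columns is unknown. Our main result, Theorem~\ref{thrm:identifiability}, applies to every DAG in which each hidden node has a descendant in $O$. For parameters outside the zero set of one polynomial, the true model is the unique model with the fewest edges that generates the distribution of a recorded row. It is also the only such model, of any size, with nonexceptional parameters. Hidden nodes may be confounders or mediators, may have no measured child, and may far outnumber the measured nodes. The set $O$ may consist of one node.

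The difficulty is that the data see the graph only through the distribution of a polynomial of high degree in the random weights. Our first step is a general fact about such distributions. If two polynomials in Gaussian variables have the same moments, then the two associated deterministic optimization problems have the same critical series (Proposition~\ref{prop:series}). Laplace's method would suggest this conclusion in the limit of vanishing variances. We obtain it exactly, at fixed variances, by an argument modulo primes. Our second step shows that the stationary points form a curve with a branch at infinity for each directed path into the measured node (Proposition~\ref{prop:paths}). These branches force the edges of two competing models to match one by one.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:mixed} defines the model and states the two propositions. Section~\ref{sec:statistical} gives the identifiability and consistency results, Section~\ref{sec:examples} illustrates their conditions, and Section~\ref{sec:final} lists what remains open. All proofs are in the appendices.

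\section{Related Work}
\label{sec:related}

For linear models, \citet{Silva2006} recover latent structure from pure measured indicators. \citet{Zhang2026} identify the Markov equivalence class of a latent Gaussian DAG from indicators under faithfulness. With non-Gaussian noise, \citet{Hoyer2008} reduce to canonical models in which hidden nodes are sources with at least two children. \citet{Adams2021} give necessary and sufficient graphical conditions for identifiability when the noise is non-Gaussian or has heterogeneous variances, and \citet{Dai2026} characterize distributional equivalence for arbitrary latent structure in the non-Gaussian case. All of these models have constant coefficients, so none can detect a hidden node with a single child. Generic identifiability is a usual standard for latent variable models \citep{Allman2009}. \citet{Asiaee2026} combine it with a minimum-edge criterion to identify an equivalence class of confounded Gaussian models.

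DAGs with random edge weights are studied by \citet{Li2018} and \citet{Thompson2026}, and we adopt the model of the latter. \citet{Guo2023} show that independently varying mechanisms orient a fully observed graph under a faithfulness condition, and \citet{Karlsson2023} use such variation to detect confounding. \citet{Zou2026} use heteroscedasticity to recover the DAG among measured variables despite confounding. These results concern the graph on the measured nodes or the presence of a confounder. They do not reconstruct the hidden graph.

Our proofs borrow from other areas. \citet{Chen2023} recover quadratic and low-rank polynomial maps of Gaussian vectors from moments when the output dimension is large relative to the input dimension, whereas our output may be a scalar. The calculation behind Proposition~\ref{prop:series} is that of the $p$-curvature of a connection \citep{Katz1972}. The idea that reduction modulo primes exposes the stationary points of an exponential integral appears in \citet{Kontsevich2009}. \citet{Schwarz2009} study the integrality of normalized perturbation series, and \citet{Derksen2017} apply arguments with primes to Gaussian moments. Reading a hidden architecture from complex singularities goes back to \citet{Fefferman1994} for neural networks. We are not aware of an earlier statement of Proposition~\ref{prop:series}, or of its use for identifiability.

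\section{Mixed DAGs with Hidden Nodes}
\label{sec:mixed}

\subsection{Model}

Fix a finite nonempty set $O$ of measured nodes. A \emph{model} $\M=(\G,\beta,\gamma,\sigma)$ has the following parts.
\begin{itemize}
\item A finite DAG $\G=(V,E)$ with $O\subseteq V$, in which every hidden node $j\in V\setminus O$ has a directed path to $O$.
\item A fixed effect $\beta_e\in\R$ and a random-effect variance $\gamma_e>0$ for each edge $e\in E$.
\item A noise standard deviation $\sigma_k>0$ for each node. Hidden nodes have no units, so we fix their scale by setting $\sigma_k=1$ for $k\notin O$.
\end{itemize}
A row of \eqref{eq:sem} then satisfies
\begin{equation*}
x_k=\sum_{j:\,j\to k}w_{jk}x_j+\sigma_k\varepsilon_k,\qquad k\in V,
\end{equation*}
where all $w_e\sim\mathrm{N}(\beta_e,\gamma_e)$ and $\varepsilon_k\sim\mathrm{N}(0,1)$ are independent. Rows of one cluster share their weights and have independent noise. We write $F_\M$ for the distribution function of $(x_o)_{o\in O}$.

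Two models are \emph{equivalent} if, after relabeling hidden nodes, they have the same $\G$, $\gamma$, and $\sigma$, and their fixed effects satisfy $\beta'_{jk}=\varsigma_j\varsigma_k\beta_{jk}$ for signs $\varsigma_j\in\{-1,1\}$ that equal one on $O$. The signs correspond to replacing some hidden variables by their negatives. No data on $O$ can separate equivalent models.

Dividing each $x_k$ by $\sigma_k$ gives a \emph{standardized} model with unit noise variances. Its parameters are
\begin{equation*}
\theta:=\left(\beta_{jk}\sigma_j/\sigma_k,\ \gamma_{jk}\sigma_j^2/\sigma_k^2\right)_{(j,k)\in E}.
\end{equation*}
For the rest of this section the model is standardized, so $\theta=(\beta,\gamma)$.

For a directed path $\pi$, let $w^\pi$ be the product of its weights, with $w^\pi=1$ if $\pi$ has no edges. The total effect $t_{jk}:=\{(\mathbf{I}-\mathbf{W})^{-1}\}_{jk}$ is the sum of $w^\pi$ over paths from $j$ to $k$. Given the weights, a row is centered Gaussian with covariances
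\begin{equation}
\label{eq:trek}
\Sigma_{kl}(w)=\sum_{j\in V}t_{jk}t_{jl}=\sum_{(\pi,\tilde\pi)}w^\pi w^{\tilde\pi},
\end{equation}
where $\pi$ ends at $k$, $\tilde\pi$ ends at $l$, and the two paths start at the same node. This is the trek rule \citep[e.g.,][]{Sullivant2010}. For $u\in\R^O$ and $r\geq1$, we have
\begin{equation}
\label{eq:moments}
\E\{(u^\top x_O)^{2r}\}=(2r-1)!!\;\E\left[\{u^\top\Sigma_{OO}(w)u\}^r\right].
\end{equation}
Thus $F_\M$ determines all moments of the polynomial $u^\top\Sigma_{OO}(w)u$.

\subsection{Deterministic Reformulation}

Let $P$ be any real polynomial in independent variables $w_e\sim\mathrm{N}(\beta_e,\gamma_e)$ with $\gamma_e>0$. Consider the function
\begin{equation*}
w\mapsto sP(w)-\sum_e\frac{(w_e-\beta_e)^2}{2\gamma_e}.
\end{equation*}
With $\odot$ denoting the entrywise product, its stationary points solve
\begin{equation}
\label{eq:critical}
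w=\beta+s\,\gamma\odot\nabla P(w).
\end{equation}
Equation \eqref{eq:critical} has a unique power series solution $w(s)$, and $w(0)=\beta$. Define
\begin{equation*}
z(s):=s\nabla P(w(s)),\qquad\Phi(s):=sP(w(s))-\frac12\sum_e\gamma_ez_e(s)^2.
\end{equation*}
We call $\Phi$ the \emph{critical series}. It is the value of the function above at $w(s)$, and it begins
\begin{equation}
\label{eq:expansion}
\Phi(s)=sP(\beta)+\frac{s^2}{2}\sum_e\gamma_e\{\partial_eP(\beta)\}^2+O(s^3).
\end{equation}
Because $w(s)$ is stationary and $z_e=(w_e-\beta_e)/\gamma_e$, differentiation gives
\begin{equation}
\label{eq:envelope}
\frac{\partial\Phi}{\partial s}=P(w(s)),\qquad\frac{\partial\Phi}{\partial\beta_e}=z_e,\qquad\frac{\partial\Phi}{\partial\gamma_e}=\frac12z_e^2.
\end{equation}

\begin{proposition}
\label{prop:series}
Let $P(w)$ and $\tilde P(\tilde w)$ be real polynomials in independent nondegenerate Gaussian variables, possibly with different degrees and numbers of variables. If they have the same moments of all orders, then they have the same critical series.
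\end{proposition}
\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

The critical series is the leading term of a Laplace approximation to $\log\E(e^{sP})$. That approximation is not exact, and the expectation may be infinite for every $s>0$. Proposition~\ref{prop:series} says that the moments determine the leading term nonetheless. The first coefficient already has a consequence: the distribution of $P(w)$ determines the value of $P$ at the mean of $w$.

\subsection{Paths at Infinity}

Fix $o\in O$ and take $P=\Sigma_{oo}$. This polynomial involves only the set $E_o$ of edges lying on directed paths to $o$. Let $\theta_o$ collect the parameters of those edges, and let $\Phi_o$ be the critical series. The coefficients of $\Phi_o$ and of $z=(z_e)_{e\in E_o}$ are polynomials in $\theta_o$ over $\Q$. We call a tuple of numbers \emph{free} if it is algebraically independent over $\Q$. Almost every tuple is free.

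A \emph{path vector} is a vector in $\C^{E_o}$ whose entries are $\pm\gamma_e^{-1/2}$ on the edges of some nonempty directed path ending at $o$ and are zero elsewhere. All choices of signs are allowed.

\begin{proposition}
\label{prop:paths}
Suppose $\theta_o$ is free. Let $H$ be a complex polynomial of degree at most $D$ with $H(z(s))=0$. Then the homogeneous part of $H$ of degree $D$ vanishes at every path vector.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:paths}.
\end{proof}

Geometrically, the series $z(s)$ traces a piece of an irreducible complex curve. For each path, the curve has branches on which the weights of that path diverge while all other weights stay bounded. The main work is to construct these branches when the path has shortcuts and detours.

\section{Statistical Properties}
\label{sec:statistical}

\subsection{Setup}

We observe the columns $O$ of $m$ independent clusters generated by a model $\M_0$ with edge set $E_0$. Let $\hat F_m$ be the empirical distribution function of their first rows. For a constant $M>1$, let $\mathcal{F}$ be the set of all models, on any number of hidden nodes, with
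\begin{equation*}
|\beta_e|\leq M,\qquad M^{-1}\leq\gamma_e\leq M,\qquad M^{-1}\leq\sigma_k\leq M.
\end{equation*}
We consider the penalized minimum-distance estimator
\begin{equation}
\label{eq:estimator}
\hat\M\in\underset{\M\in\mathcal{F}}{\arg\min}\ \|\hat F_m-F_\M\|_\infty+\lambda|E|,\qquad\lambda>0.
\end{equation}

\subsection{Assumptions}

Identifiability needs nothing beyond the model of Section~\ref{sec:mixed} and the exclusion stated in Theorem~\ref{thrm:identifiability}. For consistency, we add two conditions analogous to those of \citet{Thompson2026}.

\begin{assumption}
\label{asmp:box}
The true model belongs to $\mathcal{F}$.
\end{assumption}

\begin{assumption}
\label{asmp:penalty}
The penalty satisfies $\lambda\to0$ and $\sqrt m\,\lambda\to\infty$ as $m\to\infty$.
\end{assumption}

Assumption~\ref{asmp:box} bounds the parameters but not the size of the graph. Assumption~\ref{asmp:penalty} makes an extra edge cost more than the sampling error in $\hat F_m$.

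\subsection{Results}

Our main result is the following.

\begin{theorem}
\label{thrm:identifiability}
Let $\G$ be any DAG in which every hidden node has a measured descendant. There is a nonzero polynomial $\Delta_\G$ in the standardized parameters with the following property. If $\M$ is a model on $\G$ with $\Delta_\G(\theta)\neq0$, and $\M'$ is any model with at most as many edges and $F_{\M'}=F_\M$, then $\M'$ is equivalent to $\M$.

Call a model \emph{regular} if $\Delta_\G(\theta)\neq0$ for its own graph $\G$. Then any two regular models with the same distribution on $O$ are equivalent, whatever their numbers of nodes and edges.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:identifiability}.
\end{proof}

For each graph, the regular parameters form an open set whose complement has Lebesgue measure zero. The first claim places no regularity condition on the competitor, and the second places no bound on its size. With $O=\{o\}$, the theorem says that one univariate distribution determines, among regular models, the entire ancestral graph of $o$ and its parameters.

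Gaussian noise is what allows clusters of size one. Larger clusters can replace it.

\begin{corollary}
\label{cor:noise}
Fix all noise variances at one, but let the independent noise terms have arbitrary mean-zero distributions. For each $\G$ there is an integer $n_0$ such that the first claim of Theorem~\ref{thrm:identifiability} holds with $F_\M$ replaced by the joint distribution of $n_0$ recorded rows of a cluster.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:identifiability}.
\end{proof}

Identifiability also leads to recovery from data.

\begin{theorem}
\label{thrm:consistency}
Suppose $\M_0$ is regular and Assumptions~\ref{asmp:box} and \ref{asmp:penalty} hold. With probability tending to one as $m\to\infty$, the graph of $\hat\M$ equals that of $\M_0$ up to the labels of hidden nodes. Up to equivalence, the parameters of $\hat\M$ converge in probability to those of $\M_0$.
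\end{theorem}
\begin{proof}
See Appendix~\ref{app:consistency}.
\end{proof}

In particular, the number of hidden nodes is estimated consistently. Theorem~\ref{thrm:consistency} concerns a global minimizer, and it makes no claim about computation or about the sample size needed.

\section{Examples}
\label{sec:examples}

Suppose one measured node has $h$ hidden parents, there are no other edges, and the noise variances equal one. Then $\Sigma_{oo}=1+\sum_jw_j^2$, and
\begin{equation*}
\Phi_o(s)=s+\sum_{j=1}^h\frac{\beta_j^2s}{1-2\gamma_js}.
\end{equation*}
If the $\beta_j$ are nonzero and the $\gamma_j$ are distinct, the poles give $h$ and the $\gamma_j$, and the residues give the $\beta_j^2$. If $\gamma_1=\gamma_2$, the distribution depends on $(\beta_1,\beta_2)$ only through $\beta_1^2+\beta_2^2$. An exceptional set is therefore unavoidable in Theorem~\ref{thrm:identifiability}.

Next, suppose two measured nodes are joined by a directed chain of hidden mediators. With constant weights, the chain has the same observable consequences as a single edge. With random weights, Theorem~\ref{thrm:identifiability} generically identifies its direction, its length, and the parameters of each link in order.

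The other two restrictions cannot simply be dropped. A hidden node with no measured descendant has no influence on the data. A hidden source whose only edge has $\gamma_e=0$ can be absorbed into the noise of its child.

\section{Final Remarks}
\label{sec:final}

Random effects are usually introduced to accommodate heterogeneity. In a Gaussian mixed DAG with a random effect on every edge, they also generically identify all hidden structure that can affect the measurements.

Several questions remain. We have not ruled out that a regular model shares its distribution with a larger model having exceptional parameters. We do not give $\Delta_\G$ explicitly, and its zero set may contain models of interest, such as those with some fixed effects equal to zero. The proof relies on the random effects being Gaussian. Finally, we expect nodes far from the measurements to require very large samples. Quantifying that cost and finding an efficient algorithm are natural next steps.

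\appendix

\section{Proof of Proposition~\ref{prop:series}}
\label{app:series}

\begin{proof}
The substitution $w_e=\beta_e+\sqrt{\gamma_e}\,\xi_e$ leaves the critical series unchanged. We may therefore regard $P$ and $\tilde P$ as polynomials in standard Gaussian variables. Let $R\subset\R$ be the ring generated over $\mathbb{Z}$ by their coefficients. The solution $\xi(s)$ of $\xi=s\nabla P(\xi)$ has coefficients in $R$. Set $\psi(s):=P(\xi(s))$ and define $\tilde\psi$ in the same way. By \eqref{eq:envelope} and $\Phi(0)=0$, it suffices to prove $\psi=\tilde\psi$.

\paragraph{Part 1: Integrality}
For $f\in R[\xi]$, define the formal power series
\begin{equation*}
\langle f\rangle:=\frac{\sum_{r\geq0}\E(fP^r)\,s^r/r!}{\sum_{r\geq0}\E(P^r)\,s^r/r!}.
\end{equation*}
Gaussian integration by parts gives
\begin{equation}
\label{eq:parts}
\langle1\rangle=1,\qquad\langle\xi_if\rangle=\langle\partial_if\rangle+s\langle f\,\partial_iP\rangle.
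\end{equation}
Apply \eqref{eq:parts} to monomials, using induction on the power of $s$ and, for each power, on the degree of the monomial. This shows that every coefficient of $\langle f\rangle$ lies in $R$. Hence $\langle\cdot\rangle$ extends termwise to an $R[[s]]$-linear map from $A:=R[\xi][[s]]$ to $R[[s]]$. With $h_i:=s\,\partial_iP-\xi_i$, equation \eqref{eq:parts} says that this map vanishes on the image of the operator $\partial_i+h_i$.

\paragraph{Part 2: Reduction modulo a prime}
Let $\ell$ be an odd prime. For a derivation $\partial$ and an element $h$ of a commutative ring of characteristic $\ell$, Jacobson's formula states that
\begin{equation*}
(\partial+h)^\ell=\partial^\ell+h^\ell+\partial^{\ell-1}(h)
\end{equation*}
as operators \citep[see][Section~7]{Katz1972}. On $A/\ell A$ we have $\partial_i^\ell=0$, and also $\partial_i^{\ell-1}(h_i)=s\,\partial_i^\ell P-\partial_i^{\ell-1}\xi_i=0$. Thus $(\partial_i+h_i)^\ell$ is multiplication by $h_i^\ell$ modulo $\ell$. By Part~1,
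\begin{equation}
\label{eq:kill}
\langle h_i^\ell g\rangle\in\ell R[[s]]\qquad\text{for all }g\in A.
\end{equation}

The vector $h=(h_i)$ vanishes at $\xi(s)$. Taking divided differences of $\nabla P$ gives $h=-(\mathbf{I}-s\mathbf{J})\{\xi-\xi(s)\}$ for a matrix $\mathbf{J}$ over $A$. Since $\mathbf{I}-s\mathbf{J}$ is invertible over $A$, the $h_i$ generate the same ideal as the $\xi_i-\xi_i(s)$. This ideal contains $P-\psi$, so $P-\psi=\sum_ig_ih_i$ for some $g_i\in A$. Raising to the power $\ell$ gives $P^\ell-\psi^\ell\equiv\sum_ig_i^\ell h_i^\ell$ modulo $\ell A$. It follows from \eqref{eq:kill} that
\begin{equation}
\label{eq:congruence}
\langle P^\ell\rangle\equiv\psi^\ell\pmod{\ell R[[s]]}.
\end{equation}

\paragraph{Part 3: Return to the real numbers}
The left-hand side of \eqref{eq:congruence} depends only on the moments of $P$. Therefore $\psi^\ell\equiv\tilde\psi^\ell$, and each coefficient $\delta$ of $\psi-\tilde\psi$ satisfies $\delta^\ell\in\ell R$ for every odd prime $\ell$. Suppose $\delta\neq0$. Then $R[1/(2\delta)]$ is a nonzero finitely generated $\mathbb{Z}$-algebra, so its quotient by a maximal ideal is a finite field. The characteristic $\ell$ of that field is odd. The image of $\delta$ in it is invertible and has $\ell$th power zero, a contradiction.
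\end{proof}

\section{Proof of Proposition~\ref{prop:paths}}
\label{app:paths}

Throughout this appendix, $P=\Sigma_{oo}$ and the parameters may be complex. We need two lemmas. The first extends polynomial identities from the series $w(s)$ to all stationary points.

\begin{lemma}
\label{lemma:irreducible}
If $\theta_o$ is free, the complex solutions $(s,w)$ of \eqref{eq:critical} form an irreducible curve. Any polynomial vanishing on $(s,w(s))$ vanishes on this curve.
\end{lemma}
\begin{proof}
Treat $\beta$ and $\gamma$ as indeterminates. Equation \eqref{eq:critical} can be solved for $\beta$, so the quotient of $\Q[\beta,\gamma,s,w]$ by these equations is the integral domain $\Q[\gamma,s,w]$. Inverting the nonzero elements of $\Q[\beta,\gamma]$ gives the coordinate ring of the solution set over $K:=\Q(\theta_o)$. That ring is nonzero, since $(0,\beta)$ is a solution, so it is a domain.

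The solution set is thus irreducible over $K$, and the absolute Galois group of $K$ permutes its geometric components transitively. The point $(0,\beta)$ is defined over $K$, so it lies on every component. By the implicit function theorem, the solution set near this point is the smooth curve $(s,w(s))$. Hence there is only one component, and both claims follow.
\end{proof}

The second lemma controls the weights that lie off a given path.

\begin{lemma}
\label{lemma:bounded}
Let $\mathbb{B}\subset\C\times\C^N$ be a polydisc about the origin, let $\kappa:\mathbb{B}\to\C^N$ be holomorphic, and set $\zeta(\rho,v):=\rho^{-2}\kappa(\rho,v)$. Suppose $\zeta(\rho,\cdot)$ is a gradient for each $\rho\neq0$, and $\zeta(\rho,0)$ is bounded as $\rho\to0$. Then, for all $(b,g)$ in some nonempty open subset of $\C^N\times\C^N$, the equation
\begin{equation*}
v=b+g\odot\zeta(\rho,v)
\end{equation*}
has a sequence of solutions with $\rho\neq0$ that converges to a point $(0,v_*)\in\mathbb{B}$ and along which $\zeta$ is bounded.
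\end{lemma}
\begin{proof}
The case $N=0$ is trivial. Let $Y$ be the closure in $\mathbb{B}\times\C^N$ of the graph of $\zeta$ over $\{\rho\neq0\}$. It is an irreducible component of the analytic set $\{\rho^2\zeta=\kappa\}$ and has dimension $N+1$. The boundedness assumption shows that $Y_0:=Y\cap\{\rho=0\}$ is nonempty, so $Y_0$ has pure dimension $N$.

The normalization of $Y$ is finite over $Y$ and smooth outside a set of codimension two \citep{Grauert1984}. At a general point of the preimage of $Y_0$, it therefore has local coordinates $(\tau,\eta)\in\C\times\C^N$ with three properties: $\rho=\tau^\nu$ for some integer $\nu\geq1$, the functions $v$ and $\zeta$ are holomorphic, and $\eta\mapsto(v,\zeta)(0,\eta)$ is an immersion.

Since $\zeta(\rho,\cdot)$ is a gradient, the form $\sum_id\zeta_i\wedge dv_i$ vanishes on each slice where $\tau$ is a nonzero constant. By continuity it vanishes on the slice $\tau=0$. The image $T$ of the differential of the immersion at $\eta=0$ is therefore a Lagrangian subspace of $\C^{2N}$.

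Every Lagrangian subspace has coordinates of the form $(v_I,\zeta_{I^c})$ for some $I\subseteq\{1,\dots,N\}$ \citep[Section~41]{Arnold1989}. The determinant of the map $(v,\zeta)\mapsto v-g\odot\zeta$ on $T$ is a polynomial in $g$, and its coefficient of $\prod_{i\notin I}g_i$ is then nonzero. Choose $g_0$ at which the determinant is nonzero, and let $b_0$ be the value of $v-g_0\odot\zeta$ at $(\tau,\eta)=(0,0)$. For $(b,g)$ near $(b_0,g_0)$, the implicit function theorem gives a solution $\eta$ that depends continuously on small $\tau$. Letting $\tau\to0$ gives the required sequence.
\end{proof}

We can now prove the proposition.

\begin{proof}
Fix a path $k_d\to\cdots\to k_0=o$ with $d\geq1$. Index its edges by $i=1,\dots,d$, and choose any square roots $r_i$ of their variances $\gamma_i$. The claim concerns the vector with entries $1/r_i$ on the path and zero elsewhere.

Consider the tuple formed by all the $\beta_e$, the $r_i$, and the variances off the path. It is free, and any two free tuples of the same length are related by a field automorphism of $\C$. The claim is invariant under such automorphisms, because the coefficients of $z(s)$ are polynomials in $\theta_o$ over $\Q$. It is therefore enough to prove it for one free tuple. We keep the parameters on the path and will choose the others.

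\paragraph{Part 1: The equations on the path}
Write $w=(a,v)$, where $a\in\C^d$ holds the weights on the path and $v\in\C^N$ holds the rest. The polynomial $P$ has degree at most two in each weight, so
\begin{equation*}
F(\rho,\alpha,v):=\rho^{2d}P(\alpha/\rho,v)
\end{equation*}
is a polynomial. A path to $o$ that uses all $d$ chosen edges consists of a path to $k_d$, which uses none of them, followed by the chosen path. By \eqref{eq:trek},
\begin{equation*}
F(0,\alpha,v)=(\alpha_1\cdots\alpha_d)^2\,\Sigma_{k_dk_d}(v),\qquad\Sigma_{k_dk_d}(0)=1.
\end{equation*}
Substitute $a=\alpha/\rho$ and $s=\mu\rho^{2d-2}$. We impose the path coordinates of \eqref{eq:critical} together with one normalization:
\begin{equation}
\label{eq:path}
\frac{\alpha_i-\rho\beta_i}{\gamma_i}=\mu\,\frac{\partial F}{\partial\alpha_i}\quad(i=1,\dots,d),\qquad F=\gamma_1\cdots\gamma_d.
\end{equation}
At $\rho=0$, the first $d$ equations are equivalent to $\alpha_i^2/\gamma_i=2\mu F$. At $(\rho,v)=(0,0)$, the system has the solution $\alpha=r$ and $\mu=1/(2\gamma_1\cdots\gamma_d)$. Its linearization in the logarithms of $(\alpha,\mu)$ is $2\dot\alpha_i=\dot\mu$ and $\sum_i\dot\alpha_i=0$, which is nonsingular. Hence \eqref{eq:path} has a holomorphic solution $\alpha(\rho,v)$, $\mu(\rho,v)$ on a polydisc $\mathbb{B}$. The ratios $\alpha_i(0,v)^2/\gamma_i$ are equal and nonzero, so continuity gives
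\begin{equation}
\label{eq:direction}
\alpha(0,v)=c(v)\,r\qquad\text{for a scalar }c(v)\neq0.
\end{equation}

\paragraph{Part 2: The equations off the path}
Along this solution, define
\begin{equation*}
\zeta(\rho,v):=s\,\nabla_vP(a,v)=\rho^{-2}\mu\,\nabla_vF,
\end{equation*}
where the gradients are partial gradients. The remaining coordinates of \eqref{eq:critical} are $v=b+g\odot\zeta$, where $b$ and $g$ are the means and variances off the path. We verify the two hypotheses of Lemma~\ref{lemma:bounded}.

For fixed $\rho\neq0$, the normalization in \eqref{eq:path} makes $P(a(\rho,v),v)$ constant in $v$. Differentiate this identity and use $s\,\partial P/\partial a_i=(a_i-\beta_i)/\gamma_i$. The result is that $\zeta(\rho,\cdot)$ is the gradient of
\begin{equation*}
v\mapsto-\sum_{i=1}^d\frac{\{a_i(\rho,v)-\beta_i\}^2}{2\gamma_i}.
\end{equation*}

Next, differentiating $P=\sum_lt_{lo}^2$ gives $\partial P/\partial w_{jk}=2\Sigma_{jo}t_{ko}$. At $v=0$, this derivative vanishes unless both $j$ and $k$ lie on the path. An edge off the path with both endpoints on it has the form $k_i\to k_{i'}$ with $i-i'\geq2$, by acyclicity. For such an edge, $t_{k_{i'}o}=O(\rho^{-i'})$ and $\Sigma_{k_io}=O(\rho^{i-2d})$. Since $s=O(\rho^{2d-2})$, the corresponding entry of $\zeta(\rho,0)$ is $O(\rho^{i-i'-2})$, which is bounded.

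\paragraph{Part 3: Passing to the limit}
Choose $(b,g)$ in the open set of Lemma~\ref{lemma:bounded} so that the full parameter tuple is free. This is possible because the remaining choices lie in countably many hypersurfaces. We obtain a sequence of solutions of \eqref{eq:critical} with $\rho\to0$. Along it, the vector with entries $z_e=(w_e-\beta_e)/\gamma_e$ is bounded off the path. By \eqref{eq:direction}, $\rho z$ converges to $c(v_*)$ times the chosen path vector. Lemma~\ref{lemma:irreducible} gives $H(z)=0$ along the sequence. Multiplying by $\rho^D$ and taking the limit proves the claim.
\end{proof}

\section{Proofs of Theorem~\ref{thrm:identifiability} and Corollary~\ref{cor:noise}}
\label{app:identifiability}

We use three lemmas. The first records what Proposition~\ref{prop:paths} says about the real vector space
\begin{equation*}
U:=\operatorname{span}\{z_e,\,z_e^2:e\in E_o\}\subset\R[[s]].
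\end{equation*}

\begin{lemma}
\label{lemma:tangent}
Suppose $\theta_o$ is real and free. Then the following statements hold.
\begin{enumerate}
\item[(i)] If $\sum_{e,f}c_{ef}z_ez_f+\sum_ec_ez_e=0$, then $c_{ee}=0$ for every $e$.
\item[(ii)] The $2|E_o|$ series $z_e$ and $z_e^2$ are linearly independent.
\item[(iii)] If $y\in U$ and $y^2\in U$, then $y$ is a linear combination of the $z_e$.
\item[(iv)] Every entry of $\theta_o$ is algebraic over the field $K_o$ generated over $\Q$ by the coefficients of $\Phi_o$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each edge of $E_o$ is the first edge of a path to $o$. Comparing that path with its remainder shows that a function on $E_o$ whose sum along every path to $o$ is zero must vanish.

For (i), the quadratic part vanishes at all path vectors by Proposition~\ref{prop:paths}. Averaging over the signs gives $\sum_{e\in\pi}c_{ee}/\gamma_e=0$ for every path $\pi$ to $o$, so $c_{ee}=0$.

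For (ii), part (i) reduces any linear relation to the form $\sum_ec_ez_e=0$. Proposition~\ref{prop:paths} with $D=1$ gives $\sum_{e\in\pi}c_e\gamma_e^{-1/2}=0$ for every $\pi$, so $c_e=0$.

For (iii), write $y=\sum_ea_ez_e+\sum_eb_ez_e^2$. The condition $y^2\in U$ is a polynomial relation with quartic part $(\sum_eb_ez_e^2)^2$. Hence $\sum_{e\in\pi}b_e/\gamma_e=0$ for every $\pi$, so $b_e=0$.

For (iv), part (ii) and \eqref{eq:envelope} show that some $2|E_o|$ coefficients of $\Phi_o$ have a nonzero Jacobian determinant with respect to $\theta_o$. They are algebraically independent as polynomials, and hence as numbers because $\theta_o$ is free. Thus $K_o$ has the same transcendence degree as $\Q(\theta_o)$.
\end{proof}

The second lemma matches the edges of two models. Primes denote quantities in the second model.

\begin{lemma}
\label{lemma:edges}
Suppose two standardized models have free parameters and satisfy $\Phi_o=\Phi'_o$. Then there is a bijection between $E_o$ and $E'_o$ under which $\gamma'_e=\gamma_e$ and $\beta'_e=\pm\beta_e$.
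\end{lemma}
\begin{proof}
Let $\mathbb{L}:=\Q(\theta_o,\theta'_o)\subset\R$. By Lemma~\ref{lemma:tangent}(iv), both $\theta_o$ and $\theta'_o$ are transcendence bases of $\mathbb{L}$. In particular, $|E_o|=|E'_o|$. The partial derivatives with respect to either basis extend uniquely to commuting derivations of $\mathbb{L}$. An element annihilated by all derivations in one such family is an algebraic number. We apply derivations to power series coefficient by coefficient.

\paragraph{Part 1: Matching the series $z_e$}
Differentiating $\Phi'_o=\Phi_o$ and using \eqref{eq:envelope} gives, for each $f\in E'_o$,
\begin{align}
z'_f&=\sum_e\frac{\partial\beta_e}{\partial\beta'_f}\,z_e+\frac12\sum_e\frac{\partial\gamma_e}{\partial\beta'_f}\,z_e^2,\label{eq:first}\\
(z'_f)^2&=2\sum_e\frac{\partial\beta_e}{\partial\gamma'_f}\,z_e+\sum_e\frac{\partial\gamma_e}{\partial\gamma'_f}\,z_e^2.\label{eq:second}
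\end{align}
Thus $z'_f$ and its square lie in $U$. Parts (ii) and (iii) of Lemma~\ref{lemma:tangent} give $\partial\gamma_e/\partial\beta'_f=0$ and $z'_f=\sum_eA_{fe}z_e$, where $A_{fe}:=\partial\beta_e/\partial\beta'_f\in\mathbb{L}$. Substituting into \eqref{eq:second} and applying part (i) gives
\begin{equation*}
\frac{\partial\gamma_e}{\partial\gamma'_f}=A_{fe}^2\geq0,
\end{equation*}
where the inequality holds because $\mathbb{L}\subset\R$. By symmetry, $\partial\gamma'_f/\partial\beta_e=0$ and $\partial\gamma'_f/\partial\gamma_e\geq0$.

By the chain rule, the matrices $(\partial\gamma_e/\partial\gamma'_f)$ and $(\partial\gamma'_f/\partial\gamma_e)$ are inverse to each other. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. The same is then true of $(A_{fe})$. We may therefore identify $E'_o$ with $E_o$ so that $z'_e=c_ez_e$ for nonzero $c_e\in\mathbb{L}$.

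\paragraph{Part 2: The parameters are affinely related}
Equations \eqref{eq:first} and \eqref{eq:second}, with Lemma~\ref{lemma:tangent}(ii), now show that
\begin{equation*}
\frac{\partial}{\partial\beta'_e}=c_e\frac{\partial}{\partial\beta_e},\qquad\frac{\partial}{\partial\gamma'_f}=c_f^2\frac{\partial}{\partial\gamma_f}.
\end{equation*}
These two derivations commute for all $e$ and $f$, so
\begin{equation*}
c_e\frac{\partial(c_f^2)}{\partial\beta_e}\frac{\partial}{\partial\gamma_f}-c_f^2\frac{\partial c_e}{\partial\gamma_f}\frac{\partial}{\partial\beta_e}=0.
\end{equation*}
All partial derivatives of every $c_e$ therefore vanish. The same then holds for $\beta'_e-\beta_e/c_e$ and $\gamma'_e-\gamma_e/c_e^2$. Consequently,
\begin{equation*}
\beta'_e=(\beta_e-p_e)/c_e,\qquad\gamma'_e=\gamma_e/c_e^2+q_e
\end{equation*}
for algebraic numbers $c_e$, $p_e$, and $q_e$. Write $P=\Sigma_{oo}$ and $P'=\Sigma'_{oo}$. The first coefficient in \eqref{eq:expansion} gives $P(\beta)=P'(\beta')$. Since $\beta$ is free, we obtain the polynomial identity
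\begin{equation}
\label{eq:affine}
P(w)=P'\bigl((w-p)/c\bigr),
\end{equation}
with division taken entrywise.

\paragraph{Part 3: Determining the constants}
Fix an edge $e$. Negating the weights of all edges incident to its tail in $\G$ is a linear involution $S$ that preserves $P$. The analogous involution for $\G'$, transported by \eqref{eq:affine}, is an affine involution $S'$ that also preserves $P$. Both have diagonal linear parts with entries $\pm1$, so $(SS')^2$ is a translation by some vector $a$. Since $S$ sends $w_e$ to $-w_e$ and $S'$ sends it to $2p_e-w_e$, we have $a_e=-4p_e$.

A polynomial invariant under translation by $a$ is constant in that direction. Hence $\sum_fa_f\partial_fP=0$, and so $\sum_fa_fz_f=0$. Lemma~\ref{lemma:tangent}(ii) gives $a=0$, and thus $p_e=0$.

By \eqref{eq:trek}, the monomials of $P$ that are perfect squares are exactly the $(w^\pi)^2$ for paths $\pi$ to $o$, each with coefficient one. The same holds for $P'$. Equation \eqref{eq:affine} with $p=0$ then gives $\prod_{e\in\pi}c_e^2=1$ for every such path. Comparing a path with its remainder gives $c_e=\pm1$.

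Finally, the second coefficient in \eqref{eq:expansion} gives $\sum_eq_e\{\partial_eP(\beta)\}^2=0$. This is again a polynomial identity because $\beta$ is free. It implies $\sum_eq_ez_e^2=0$, so $q=0$.
\end{proof}

The third lemma assembles the matched edges into a graph.

\begin{lemma}
\label{lemma:graph}
Suppose the edges of two models are identified by a bijection, and $\Sigma_{OO}(w)=\Sigma'_{OO}(c\odot w)$ as polynomials for signs $c_e\in\{-1,1\}$. Then the bijection is induced by a graph isomorphism fixing $O$, and $c_{jk}=\varsigma_j\varsigma_k$ for signs $\varsigma_j$ that equal one on $O$.
\end{lemma}
\begin{proof}
Call a directed path \emph{terminal} if it ends in $O$, allowing paths with no edges. The square monomials of $\Sigma_{oo}$ show that the same edge sets form paths to $o$ in both graphs. This identifies the terminal paths of $\G$ with those of $\G'$. The first edge of a nonempty path to $o$ is the only edge whose removal leaves a path to $o$, so first edges are preserved.

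Suppose terminal paths $\pi$ and $\tilde\pi$, ending at $o$ and $\tilde o$, start at the same node of $\G$. The monomial $w^\pi w^{\tilde\pi}$ has a positive coefficient in $\Sigma_{o\tilde o}$. It therefore occurs in $\Sigma'_{o\tilde o}$, where it comes from two paths with a common start $j'$. Its coefficient there is also positive, so $c^\pi c^{\tilde\pi}=1$.

Let $l$ and $\tilde l$ be the starts of $\pi$ and $\tilde\pi$ in $\G'$. In the free abelian group on the nodes of $\G'$, sum the tail minus the head over the edges of this monomial, with multiplicity. Its two decompositions into paths give
\begin{equation*}
l+\tilde l-o-\tilde o=2j'-o-\tilde o,
\end{equation*}
so $l=\tilde l$. By symmetry, two terminal paths have a common start in $\G$ if and only if they do in $\G'$.

Every node starts a terminal path, so this correspondence defines a bijection of nodes. Paths with no edges show that it fixes $O$. Given an edge $j\to k$, follow it by a terminal path from $k$. The resulting path has the same first edge and remainder in both graphs, so the bijection respects the endpoints of the edge.

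Finally, set $\varsigma_j:=c^\pi$ for any terminal path $\pi$ from $j$. We showed above that this does not depend on $\pi$. It equals one on $O$ and satisfies $\varsigma_j=c_{jk}\varsigma_k$.
\end{proof}

We now prove Theorem~\ref{thrm:identifiability}.

\begin{proof}
We first reduce the problem to an equality of moments.

\paragraph{Part 1: Noise variances}
Given the weights, $x_o$ is centered Gaussian with variance $\sigma_o^2\Sigma_{oo}(w)$, where $w$ denotes the standardized weights. The characteristic function of $x_o$ gives the Laplace transform of this variance, and hence its distribution. We have $\Sigma_{oo}\geq1$ and $\Sigma_{oo}(0)=1$, and $w$ has full support. The left endpoint of the support of the variance is therefore $\sigma_o^2$.

Thus $F_\M=F_{\M'}$ implies $\sigma_o=\sigma'_o$ for all $o\in O$, and we may take both models to be standardized. By \eqref{eq:moments},
\begin{equation}
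\label{eq:equal}
\E\left[\{u^\top\Sigma_{OO}(w)u\}^r\right]=\E\left[\{u^\top\Sigma'_{OO}(w')u\}^r\right]\qquad\text{for all }r\geq1\text{ and }u\in\{0,1\}^O.
\end{equation}
The rest of the proof uses only \eqref{eq:equal} and $|E'|\leq|E|$.

\paragraph{Part 2: Free parameters}
Suppose $\theta$ is free. Proposition~\ref{prop:series} gives $\Phi_o=\Phi'_o$ for every $o\in O$. Every edge belongs to some $E_o$. By Lemma~\ref{lemma:tangent}(iv), the field generated by the coefficients of all the $\Phi_o$ has transcendence degree $2|E|$. This field is contained in $\Q(\theta')$, which has $2|E'|\leq2|E|$ generators. Hence $|E'|=|E|$ and $\theta'$ is free as well.

Apply Lemma~\ref{lemma:edges} to each $o$. The variances $\gamma_e$ are distinct within each model, so the resulting bijections agree on overlaps. They combine to a bijection between $E$ and $E'$ with $\gamma'=\gamma$ and $\beta'=c\odot\beta$ for signs $c_e$.

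Next apply Proposition~\ref{prop:series} to $u^\top\Sigma_{OO}u$ and compare first coefficients in \eqref{eq:expansion}. As $u$ ranges over $\{0,1\}^O$, this gives $\Sigma_{OO}(\beta)=\Sigma'_{OO}(c\odot\beta)$. The equality is a polynomial identity because $\beta$ is free. Lemma~\ref{lemma:graph} shows that the models are equivalent.

\paragraph{Part 3: The exceptional set}
Each hidden node has an outgoing edge, so there are finitely many graphs $\G'$ with $|E'|\leq|E|$, up to relabeling. For each one, \eqref{eq:equal} is a system of polynomial equations in $(\theta,\theta')$ over $\Q$. By Hilbert's basis theorem, there is an $n_0$ such that, for all these graphs, the equations with $r\leq n_0$ imply the rest.

Let $\mathcal{B}$ be the set of standardized parameters on $\G$ for which some inequivalent standardized model with $|E'|\leq|E|$ satisfies \eqref{eq:equal}. By the Tarski--Seidenberg theorem, membership in $\mathcal{B}$ is determined by the signs of finitely many nonzero polynomials. Let $\Delta_\G$ be their product.

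If $\theta\in\mathcal{B}$ and $\Delta_\G(\theta)\neq0$, then $\mathcal{B}$ contains a neighborhood of $\theta$. That neighborhood contains a free point, contradicting Part~2. This proves the first claim. The second follows by applying the first with $\M$ taken to be a model with the larger number of edges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Take $n_0$ from Part~3 above. Given the weights, the recorded rows $x_{O,1},\dots,x_{O,n_0}$ are independent and centered, with covariance $\Sigma_{OO}(w)$. For $r\leq n_0$, we therefore have
\begin{equation*}
\E\prod_{l=1}^r(u^\top x_{O,l})^2=\E\left[\{u^\top\Sigma_{OO}(w)u\}^r\right].
\end{equation*}
Equal cluster distributions give \eqref{eq:equal} for $r\leq n_0$, and hence for all $r$. Part~3 then applies.
\end{proof}

\section{Proof of Theorem~\ref{thrm:consistency}}
\label{app:consistency}

\begin{proof}
For a fixed graph, the joint density of the weights and one complete row is continuous in the parameters. By Scheff\'e's lemma, $\M\mapsto F_\M$ is continuous in the supremum norm. Up to relabeling, the models in $\mathcal{F}$ with a bounded number of edges form a finite disjoint union of compact sets. Models with more than $1/\lambda$ edges have a larger objective than an edgeless model, so the minimum in \eqref{eq:estimator} is attained.

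Set $\delta_m:=\|\hat F_m-F_{\M_0}\|_\infty$, which is $O_p(m^{-1/2})$ \citep{Kiefer1961}. By Assumption~\ref{asmp:penalty}, $\delta_m<\lambda$ with probability tending to one. Let $\hat E$ be the edge set of $\hat\M$. By Assumption~\ref{asmp:box},
\begin{equation*}
\|\hat F_m-F_{\hat\M}\|_\infty+\lambda|\hat E|\leq\delta_m+\lambda|E_0|.
\end{equation*}
On the event $\delta_m<\lambda$, it follows that
\begin{equation*}
|\hat E|\leq|E_0|,\qquad\|F_{\hat\M}-F_{\M_0}\|_\infty\leq(|E_0|+2)\lambda.
\end{equation*}

Fix $\epsilon>0$. From the models in $\mathcal{F}$ with at most $|E_0|$ edges, remove those that have the same graph as a model equivalent to $\M_0$ and parameters at distance less than $\epsilon$ from it. The remaining set is compact. By Theorem~\ref{thrm:identifiability}, $\|F_\M-F_{\M_0}\|_\infty$ is positive on this set, and so is bounded away from zero. Since $\lambda\to0$, the estimator lies outside the set with probability tending to one. This proves both claims.
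\end{proof}

\end{document}
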